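# Joint Mean and Correlation Regression for Rare Responses

Claude

*Autonomous unpublished manuscript*

*Abstract:* Joint mean and correlation regression gives each of $p$ responses its own mean coefficients and dispersion, and links the correlations to similarity measures through a common parameter. We study rare responses, whose expected totals over all $n$ clusters stay bounded. The response-specific parameters then cannot be estimated consistently, but we show that the common parameter can. We assume weak dependence between responses, nondegenerate similarity matrices with bounded row sums, and $d$ covariates spread evenly over a cube. This allows $\log p$ to grow like a small power of $n$. For logistic and log-linear count models with bounded slopes and dispersions, we attain error of order $p^{-1/2}$ when $p\le n^2$, and $n^{-1/2}p^{-1/4+o(1)}$ for larger $p$. If the mean and standard deviation curves are only known to be analytic, at most a factor $(\log p)^{d/2}$ is lost. For binary responses and a qualitative trait with levels of bounded size, both rates are minimax, and the logarithmic loss is unavoidable when $p\le n^2$. Under finite-range dependence and a nondegeneracy condition that excludes zero correlation, a refined estimator is asymptotically normal with an estimable covariance matrix.

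## 1. Introduction

Multi-response data often contain far more responses than clusters, with most responses equal to zero almost everywhere. Ecology gives the clearest example: a survey may record hundreds of thousands of species, most at only a few sites (Ovaskainen et al., 2025). A central question is whether species with similar traits occur together more than their environmental preferences would explain.

Tho, Hui and Zou (2024) address this question by combining generalized estimating equations (Liang and Zeger, 1986) with covariance regression (Zou et al., 2017). Their asymptotic theory requires $p=o(n^{1/2})$, known dispersions, variances bounded away from zero, and independent, identically distributed whitened errors. Their application keeps only species detected at 15 or more sites. Rare species are usually either removed in this way or handled through a prior on their coefficients (Stolf and Dunson, 2024; Ovaskainen et al., 2025).

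Keeping them without a prior creates a severe incidental parameter problem (Neyman and Scott, 1948). Higher-order orthogonal moments (Bonhomme et al., 2026) reduce bias to a power of the nuisance estimation error, which here does not tend to zero. Functional differencing (Bonhomme, 2012) and the infinite-order correction of Beyhum et al. (2026) require a likelihood. Exact solutions are known for Gaussian correlations (Olkin and Pratt, 1958), multiplicative intercepts (Wooldridge, 1999), and odds ratios in sparse tables (Mantel and Haenszel, 1959; Breslow, 1981). Park and Jung (2026) treat unknown means on dependency graphs, but their target is a covariance. A correlation is harder because it involves square roots of unknown, covariate-dependent variances.

In this article, we make three advances. First, we construct estimating equations that remove the response-specific intercepts, slopes and dispersions, even when each response is seen only a bounded number of times on average. They play the role that the Mantel–Haenszel equation plays for odds ratios. Second, we obtain rates of convergence under moment conditions, and normal inference under finite-range dependence when the correlations are nondegenerate. Third, we prove lower bounds for binary responses. These locate a change of rate at $p=n^{2+o(1)}$ and, for $p\le n^2$, give the exact cost of not knowing the link.

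Several tools are borrowed. Products of independent fits come from quadratic functional estimation (Bickel and Ritov, 1988; Laurent, 1996), and estimation by pairwise tests follows Birgé (2006). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999), the mixture method (Ingster and Suslina, 2003), and a convexity argument of the kind in Chamberlain (2010).

Section 2 gives the model, estimating equations and theory. Section 3 describes the estimation procedure, and Section 4 concludes. The conditions are in the Appendix and all proofs are in the Supplementary Material.

## 2. A Joint Model for Rare Responses

Let $Y_i=(Y_{i1},\dots,Y_{ip})^\top$, $i=1,\dots,n$, be independent, with fixed covariates $x_i\in\mathcal X=[-1,1]^d$. Here $d\ge1$ does not count the intercept. Let $W_1,\dots,W_K$ be known symmetric similarity matrices with zero diagonals. We assume
$$
E(Y_{ij})=\frac{m_j(x_i)}{n},\qquad \operatorname{Var}(Y_{ij})=\frac{s_j^2(x_i)}{n},\qquad \operatorname{Corr}(Y_i)=I_p+\sum_{k=1}^K\rho_kW_k. \tag{2.1}
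$$
The curves $m_j$ and $s_j>0$ are unknown, analytic and uniformly bounded. The factor $1/n$ expresses rarity. For a pair $e=(j,l)$, let $w_e\in\mathbb R^K$ collect the $(j,l)$ entries of the $W_k$, and let $r_e$ be the correlation. Thus $r_e=w_e^\top\rho$ for $j\ne l$, and $r_{jj}=1$.

The distance of the standard deviation curves from log-linearity is
$$
\eta=\max_j\ \inf_{f\text{ affine}}\ \sup_{x\in\mathcal X}|\log s_j(x)-f(x)|.
$$
With bounded slopes, dispersions and expected totals, the usual models have the form (2.1). The log link with variance $\phi_j\mu$ gives $\eta=0$. The log link with variance $\mu+\phi_j\mu^2$ gives $\eta=O(1/n)$, as does the logistic model for binary responses.

Averaging fitted Pearson correlations fails in this regime. For example, take two Poisson responses with expected totals $\lambda$ that share a Poisson component with expected total $\rho\lambda$. As $n\to\infty$, their sample correlation converges in law to $Z_0/\{(Z_0+Z_1)(Z_0+Z_2)\}^{1/2}$, where $Z_0$ is the shared total and $Z_1,Z_2$ are the unshared totals. Given that both responses are detected, the mean of this ratio tends to one as $\lambda\to0$, for every $\rho>0$.

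### 2.1 Estimating Equations

Let $\mathcal E$ be the set of pairs $j<l$ for which $\|w_{jl}\|$ is at least a fixed threshold (Condition 2). Write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product under the uniform distribution on $\mathcal X$. Put $L=\lceil C_0\log p\rceil$ for a constant $C_0\ge1$. Let $\mathcal P$ be the space of polynomials of degree at most $L$ in each coordinate, which has dimension $J=(L+1)^d$.

Split the clusters into six evenly spread groups $I_1,I_2,I_3,I_1',I_2',I_3'$ (Condition 4). Let $F_I(z_i)\in\mathcal P$ denote the least squares fit to the points $(x_i,z_i)$, $i\in I$. For $t=1,2,3$, define
$$
\hat m_l^{(t)}=F_{I_t'}(nY_{il}),\qquad \hat C_{jl}^{(t)}=F_{I_t}\big(Y_{ij}\{nY_{il}-\hat m_l^{(t)}(x_i)\}\big).
$$
The three curves $\hat C^{(t)}_{jl}$ are independent and almost unbiased for $r_{jl}s_js_l$. They are not consistent, so we never divide by them or take their square roots. Instead, we construct statistics $N_e$ and $D_e$ with $E(N_e)\approx r_e^2E(D_e)$. There are two versions.

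The *link-free version* is
$$
N_e=\langle\hat C^{(1)}_{jl},\hat C^{(2)}_{jl}\rangle,\qquad D_e=\langle\hat C^{(1)}_{jj},\hat C^{(2)}_{ll}\rangle. \tag{2.2}
$$
It multiplies two fits at the same covariate value, which can inflate the variance by a factor $J$.

The *log-linear version* avoids this loss. Let $U_1,\dots,U_4$ be independent and uniform on $[-1/2,1/2]^d$. Put $\bar U=(U_1+U_2)/2$, and let $E_U$ denote integration over these variables. Set
$$
\begin{aligned}
N_e&=E_U\{\hat C^{(1)}_{jl}(U_1)\,\hat C^{(2)}_{jl}(U_2)\,\hat C^{(3)}_{jj}(U_3)\},\\
D_e&=E_U\{\hat C^{(1)}_{ll}(\bar U)\,\hat C^{(2)}_{jj}(\bar U+U_4)\,\hat C^{(3)}_{jj}(U_3-U_4)\}.
\end{aligned}\tag{2.3}
$$
If $\log s_j$ and $\log s_l$ are affine, then whatever their coefficients,
$$
(s_js_l)(U_1)\,(s_js_l)(U_2)\,s_j^2(U_3)=s_l^2(\bar U)\,s_j^2(\bar U+U_4)\,s_j^2(U_3-U_4). \tag{2.4}
$$
The third factor lets the shift $U_4$ cancel. As a result, both triples of arguments in (2.3) have bounded joint densities, and the variances stay bounded.

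Both versions recover signs from $S_e=\langle1,\hat C_e^{(1)}\rangle$. Put $(p_*,\eta_*)=(p/J,0)$ for (2.2) and $(p_*,\eta_*)=(p,\eta)$ for (2.3), and let $V_e=|r_e|+n^{-1}+p^{-1}$.

In all results, $p$ and the tuning constants $C_0$ and $M$ (Section 3) exceed thresholds determined by $d$, $K$ and the constants in the conditions. Positive constants $c,C$ do not depend on $n$, $p$ or the distribution.

**Proposition 1.** *Under Conditions 1–4, for either version, there are $\theta_e,\kappa_e\in[0,C]$, both at least $c$ on the set $\mathcal E_0$ of Condition 2, such that*
$$
E(S_e)=\kappa_er_e+O(p^{-2}),\quad E(D_e)=\theta_e+O(p^{-2}),\quad E(N_e)=\theta_er_e^2+O(\eta_*r_e^2+p^{-2}).
$$
*Moreover, for all real $(g_e)_{e\in\mathcal E}$,*
$$
\operatorname{Var}\Big(\sum_e g_eN_e\Big)\le\frac{Cp}{p_*}\sum_e g_e^2V_e^2,\qquad
\operatorname{Var}\Big(\sum_e g_eD_e\Big)+\operatorname{Var}\Big(\sum_e g_eS_e\Big)\le\frac{Cp}{p_*}\sum_e g_e^2.
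$$

This leads to the estimating equation
$$
\Psi(t)=\frac1p\sum_{e\in\mathcal E}\psi_e(t)=0,\qquad \psi_e(t)=(w_e^\top t)\{N_e-(w_e^\top t)^2D_e\}\,w_e. \tag{2.5}
$$
If either response in $e$ is never detected, then $N_e=D_e=S_e=0$. Species that are missing from the dataset because they were never seen therefore cause no selection bias.

### 2.2 Asymptotic Theory

Section 3 defines an estimator $\hat\rho$ from $(N_e,D_e,S_e)$, and a refinement $\tilde\rho$ based on (2.5). Our main result is the following.

**Theorem 1.** *Under Conditions 1–4, the log-linear version satisfies*
$$
E\|\hat\rho-\rho\|\le C\big(p^{-1/2}+n^{-1/2}p^{-1/4}+\eta\big),
$$
*and the link-free version satisfies*
$$
E\|\hat\rho-\rho\|\le C\Big\{\Big(\frac{\log^dp}{p}\Big)^{1/2}+n^{-1/2}\Big(\frac{\log^dp}{p}\Big)^{1/4}\Big\}.
$$

In the logistic and log-linear count models above, the first bound is of order $p^{-1/2}$ whenever $p\le n^2$. Both bounds are uniform in $\rho$, including near zero.

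For inference, define
$$
\Gamma=\frac2p\sum_e\theta_er_e^2w_ew_e^\top,\qquad \Omega=p\operatorname{Cov}\{\Psi(\rho)\},
$$
$$
\hat\Gamma(t)=\frac2p\sum_eD_e(w_e^\top t)^2w_ew_e^\top,\qquad \hat\Omega=\frac1p\sum_{e\sim e'}\psi_e(\tilde\rho)\psi_{e'}(\tilde\rho)^\top.
$$
Here $e\sim e'$ means that the pairs share a response or are joined by an edge of the graph in Condition 5.

**Theorem 2.** *Suppose Conditions 1–5 hold, $p\to\infty$, and $\eta_*=o(p^{-1/2})$. Then $\tilde\rho-\rho=O_P(p_*^{-1/2})$ and*
$$
\sqrt p\,\hat\Omega^{-1/2}\hat\Gamma(\tilde\rho)(\tilde\rho-\rho)\xrightarrow{d}N(0,I_K).
$$

The requirement on $\eta_*$ is automatic for the link-free version, and for the log link with variance $\phi_j\mu$. For the log-linear version in the other two models, it holds when $p=o(n^2)$.

We next give lower bounds. Call $W_1$ a *small-level trait matrix* if the responses are partitioned into levels of sizes between 2 and a constant $b$, and its off-diagonal entries indicate membership of the same level.

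**Theorem 3.** *Let $K=1$, let $W_1$ be a small-level trait matrix, and let $p$ be large. Let $\mathcal B$ be the class of binary distributions satisfying (2.1) and Conditions 1–3, with constants loose enough in terms of $b$. Let $\mathcal B_0\subset\mathcal B$ be the logistic models with slopes bounded by a constant.*

*(i) For every $n$ and every design,*
$$
\inf_{\check\rho}\sup_{\mathcal B_0}E|\check\rho-\rho|\ge c\Big[p^{-1/2}+n^{-1/2}p^{-1/4}\exp\Big\{-C\min\Big(n,\frac{\log p}{\log\log p}\Big)\Big\}\Big].
$$

*(ii) Under Condition 4, $\ \inf_{\check\rho}\sup_{\mathcal B}E|\check\rho-\rho|\ge c\,(\log^dp/p)^{1/2}$.*

Combining Theorems 1 and 3 gives the minimax rates.

**Corollary 1.** *In the setting of Theorem 3 and under Condition 4, the minimax risk over $\mathcal B_0$ is of order $p^{-1/2}$ for $p\le n^2$, and equals $n^{-1/2}p^{-1/4+o(1)}$ for $p\ge n^2$. Over $\mathcal B$, it is of order $(\log^dp/p)^{1/2}$ for $p\le n^2$.*

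The lower bound $p^{-1/2}$ is proved with all means known. So for $p\le n^2$, the $p(d+1)$ unknown logistic coefficients cost only a constant factor in worst-case risk, although none of them can be estimated consistently.

Information per response is also bounded when $n$ is fixed. That case shows that some condition on the design is necessary.

**Proposition 2.** *Fix $n$ and let $p\to\infty$.*

*(i) If four clusters share a covariate value, then under Conditions 1–3 some estimator has risk $O(p^{-1/4})$. This order is minimax in the setting of Theorem 3.*

*(ii) Suppose the $2^n$ subset sums of the vectors $(1,x_i^\top)^\top$ are distinct, $K=1$, and $W_1$ is a trait matrix with all levels of size two. In the logistic model, with coefficients ranging over any nonempty bounded open set, no estimator of $\rho$ is uniformly consistent.*

## 3. Estimation Procedure

Equation (2.5) can have several roots, so we first locate $\rho$ by pairwise comparisons on finer and finer grids. For real $u,v$ and $\delta>0$, let
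$$
h_{e,\delta}(u,v)=\operatorname{sgn}(u^2-v^2)\frac{u^2D_e-N_e}{|u|+|v|+\delta}-1\{uv<0\}\operatorname{sgn}(u)S_e.
$$
Then $T_\delta(t,t')=p^{-1}\sum_{e\in\mathcal E}h_{e,\delta}(w_e^\top t,w_e^\top t')$ measures the evidence against $t$ in favor of $t'$.

Start from $\rho^{[0]}=0$. For $\ell=1,\dots,\lceil\log_2p\rceil$, put $\delta_\ell=2^{-\ell}$ and
$$
\mathcal C_\ell=\{t\in\delta_\ell\mathbb Z^K:\|t-\rho^{[\ell-1]}\|_\infty\le3M\delta_\ell\},\qquad
\rho^{[\ell]}=\arg\min_{t\in\mathcal C_\ell}\max_{t'\in\mathcal C_\ell}T_{\delta_\ell}(t,t'),
$$
breaking ties by a fixed rule. The last iterate is $\hat\rho$. To obtain $\tilde\rho$, start from $\hat\rho$ and apply the update $t\Leftarrow t+\hat\Gamma(t)^{-1}\Psi(t)$ twice.

Each grid has a bounded number of points. Once the pair statistics are computed, the procedure takes $O(p\log p)$ operations.

## 4. Conclusion

Under the stated conditions, correlation regression does not need consistent estimates of the response-specific parameters. Many rare responses determine $\rho$, and in the standard models they do so at the parametric rate when $p\le n^2$.

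The results do not cover similarity matrices with unbounded row sums, and Theorem 2 excludes $\rho=0$. The minimax rate for $p>n^2$ is determined only up to a factor $p^{o(1)}$. We have not optimized constants or studied finite sample performance. A natural next step is to combine rare and common responses with efficient weights.

## Appendix

The dimensions $d$ and $K$ are fixed, and $0<c\le1\le C$.

**Condition 1.** Each $m_j$ and $s_j$ extends holomorphically, with modulus at most $C$, to the points of $\mathbb C^d$ within sup-norm distance $c$ of $\mathcal X$.

**Condition 2.** The absolute row sums of each $W_k$ are at most $C$. Let $\mathcal E=\{(j,l):j<l,\ \|w_{jl}\|\ge c\}$, and let $\mathcal E_0$ consist of the pairs in $\mathcal E$ with $s_j,s_l\ge c$ on $\mathcal X$. Then $\lambda_{\min}(p^{-1}\sum_{e\in\mathcal E_0}w_ew_e^\top)\ge c$.

**Condition 3.** Let $\bar{\mathcal E}=\mathcal E\cup\{(j,j):j\le p\}$. For every $i$ and all real $g_{jl}$,
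$$
\operatorname{Var}\Big(\sum_{(j,l)\in\bar{\mathcal E}}g_{jl}Y_{ij}Y_{il}\Big)\le\frac Cn\sum_{(j,l)\in\bar{\mathcal E}}g_{jl}^2(|r_{jl}|+n^{-1}).
$$

**Condition 4.** When $\mathcal X$ is cut into $L^{3d}$ congruent cubes, each contains at least $\max(6,cnL^{-3d})$ and at most $CnL^{-3d}$ of the $x_i$. The clusters in each cube are divided as evenly as possible among the six groups.

**Condition 5.** (a) There is a known graph on the responses, of degree at most $C$, such that within each cluster any two disjoint sets of responses with no edge between them are independent. (b) $E(\sum_i|Y_{ij}|)^8\le C$ for all $j$. (c) $\lambda_{\min}(\Gamma)\ge c$ and $\lambda_{\min}(\Omega)\ge c$.

The set $\mathcal E_0$ need not be known, and responses outside it may be arbitrarily rare. Condition 3 holds for binary responses or bounded counts under Conditions 1, 2 and 5(a). Indeed, each product then depends on boundedly many others, and $\operatorname{Var}(Y_{ij}Y_{il})\le CE(Y_{ij}Y_{il})\le C(|r_{jl}|/n+1/n^2)$.

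Suppose the covariates are drawn independently from a density bounded above and away from zero on $\mathcal X$. By Chernoff's inequality, Condition 4 then holds with probability tending to one if $(\log p)^{3d}\log n=o(n)$.

## Supplementary Material

### S1. Proof of Proposition 1

By Condition 2, each response belongs to boundedly many pairs in $\mathcal E$. Since $|r_e|\le1$, the same condition gives $\|\rho\|\le C$. The correlation matrix therefore has bounded operator norm, and
$$
\operatorname{Var}\Big(\sum_jg_jY_{ij}\Big)\le\frac Cn\sum_jg_j^2. \tag{S1}
$$

**Lemma 1.** *For each $t$, each $e=(j,l)\in\bar{\mathcal E}$, and all functions $g_e\in L^2(\mathcal X)$,*
$$
\|E\hat C^{(t)}_e-r_es_js_l\|\le Cp^{-2},\qquad
\operatorname{Var}\Big(\sum_{e\in\bar{\mathcal E}}\langle g_e,\hat C^{(t)}_e\rangle\Big)\le C\sum_{e\in\bar{\mathcal E}}V_e\|g_e\|^2.
$$

*Proof.* We first show that the least squares fit is stable. Let $P\in\mathcal P$, and let $Q$ range over the cubes of Condition 4, which have side $h=2L^{-3}$. For $A\subset\{1,\dots,d\}$, let $\partial_A$ differentiate once in each coordinate of $A$.

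On a unit cube, $\sup|f|\le\sum_A\int|\partial_Af|$. Apply this to $f$ minus its mean, use Poincaré's inequality for the term $A=\emptyset$, and rescale. This gives
$$
\sum_Qh^d\operatorname{osc}_Q(P)^2\le C\sum_{A\ne\emptyset}h^{2|A|}\|\partial_AP\|^2\le CL^{-2}\|P\|^2,
$$
where the last step is the $L^2$ Markov inequality $\|\partial_AP\|\le CL^{2|A|}\|P\|$. For large $L$ and each of the six groups $I$, it follows that
$$
\|P\|^2\le C\sum_Qh^d\min_QP^2\le\frac Cn\sum_{i\in I}P(x_i)^2. \tag{S2}
$$
Least squares is a projection on the design points, so $\|F_I(z_i)\|^2\le Cn^{-1}\sum_iz_i^2$. By duality,
$$
\langle g,F_I(z_i)\rangle=\sum_{i\in I}\omega_i(g)z_i,\qquad\sum_i\omega_i(g)^2\le C\|g\|^2/n. \tag{S3}
$$
The Legendre expansion gives $\sup_{\mathcal X}|P|\le J\|P\|$, and Condition 4 gives $J^2\le Cn$.

We now bound the bias, dropping the index $t$. By Condition 1 and Bernstein's approximation theorem, $m_l$ and $s_js_l$ are uniformly within $Ce^{-cL}$ of $\mathcal P$. Since $F_I$ reproduces $\mathcal P$, it reproduces these functions with uniform error at most $CJe^{-cL}$. This is at most $Cp^{-2}$ for large $C_0$. Also,
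$$
E[Y_{ij}\{nY_{il}-\hat m_l(x_i)\}]=r_{jl}s_j(x_i)s_l(x_i)+E(Y_{ij})\{m_l(x_i)-E\hat m_l(x_i)\}.
$$
The first claim follows.

For the variance, write $\sum_e\langle g_e,\hat C_e\rangle=A_1-A_2$, where
$$
A_1=n\sum_{i,e}\omega_i(g_e)Y_{ij}Y_{il},\qquad A_2=\sum_{i,e}\omega_i(g_e)Y_{ij}\hat m_l(x_i).
$$
Condition 3 and (S3) give $\operatorname{Var}(A_1)\le C\sum_eV_e\|g_e\|^2$.

By (S1) and (S3), $\operatorname{Var}(\sum_l\langle f_l,\hat m_l\rangle)\le C\sum_l\|f_l\|^2$ for all functions $f_l$. In particular, $E\hat m_l(x)^2\le CJ^2$. Conditioning on all the $\hat m_l$ and using (S1), the expected conditional variance of $A_2$ is at most $CJ^2n^{-2}\sum_e\|g_e\|^2$.

The conditional mean of $A_2$ is a sum over $e$ of linear functionals of $\hat m_l$. The $e$-th has norm at most $CJn^{-1}\sum_i|\omega_i(g_e)|\le CJ\|g_e\|/n$, so the variance of the conditional mean obeys the same bound. Finally, $J^2/n^2\le C/n\le CV_e$. ∎

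To prove Proposition 1, put $\kappa_e=\langle s_j,s_l\rangle$. For (2.2), put $\theta_e=\langle s_j^2,s_l^2\rangle$. For (2.3), let $\theta_e$ be the $E_U$-mean of the right side of (2.4). The stated bounds on $\kappa_e$ and $\theta_e$ follow from Conditions 1 and 2.

In general, both sides of (2.4) are bounded and their logarithms differ by at most $12\eta$. They therefore differ by at most $C\eta$. The three expectations now follow from Lemma 1 and independence of the fits.

Each of $N_e,D_e,S_e$ has the form $\langle G,X_e^{(1)}\otimes\cdots\otimes X_e^{(k)}\rangle$, where $k\le3$ and $X^{(t)}_e=\hat C^{(t)}_{e_t}$ for some $e_t\in\{e,(j,j),(l,l)\}$. For (2.2), $G$ is the reproducing kernel of $\mathcal P$, so $\|G\|^2=J$. For (2.3) and for $S_e$, $G$ is a bounded density. Here we use that $(\bar U,U_4,U_3)\mapsto(\bar U,\bar U+U_4,U_3-U_4)$ preserves volume. In every case, $\|G\|^2\le Cp/p_*$.

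By Lemma 1, the second moment operator of $X^{(t)}_e$ has norm at most $CV_{e_t}$. Contracting $G$ against every factor except the $t$-th therefore gives a function with expected squared norm at most $C\|G\|^2\prod_{t'\ne t}V_{e_{t'}}$.

Apply the Efron–Stein inequality to the $k$ independent families of fits, and use Lemma 1 for each conditional variance. Since each index $e_t$ arises from boundedly many $e$,
$$
\operatorname{Var}\Big(\sum_eg_e\langle G,X_e^{(1)}\otimes\cdots\otimes X_e^{(k)}\rangle\Big)\le C\|G\|^2\sum_eg_e^2\prod_tV_{e_t}.
$$
The product is at most $CV_e^2$ for $N_e$, and at most $C$ for $D_e$ and $S_e$. ∎

### S2. Proof of Theorem 1

Put $\tau=p_*^{-1/2}+n^{-1/2}p_*^{-1/4}+\eta_*$, and consider a level with $\delta=\delta_\ell\ge\tau$. Let $\rho^*$ be a point of $\delta\mathbb Z^K$ nearest to $\rho$, and put $r_e^*=w_e^\top\rho^*$. Then $|r_e^*-r_e|\le C\delta$, and $|r_e^*|+\delta$ is comparable to $|r_e|+\delta$. Let $\mathcal D_\ell$ be the nonrandom set of lattice points within sup-norm distance $5M\delta$ of $\rho$.

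Take $t\in\mathcal D_\ell$ and put $u=w_e^\top t$. For $p\ge M$, the error terms in Proposition 1 change the means of $h_{e,\delta}(r_e^*,u)$ and $h_{e,\delta}(u,r_e^*)$ by at most $C\delta$. The same is true of replacing $r_e$ by $r_e^*$ in those means. Hence $Eh_{e,\delta}(r_e^*,u)\le C\delta$, while
$$
\begin{aligned}
Eh_{e,\delta}(u,r_e^*)&\ge\theta_e\frac{|u^2-r_e^{*2}|}{|u|+|r_e^*|+\delta}+\kappa_e|r_e^*|1\{ur_e^*<0\}-C\delta\\
&\ge\min(\theta_e,\kappa_e/2)\,|u-r_e^*|-C\delta.
\end{aligned}
$$
For the last step, the fraction is at least $\big||u|-|r_e^*|\big|-\delta$, and $|u-r_e^*|\le\big||u|-|r_e^*|\big|+2|r_e^*|1\{ur_e^*<0\}$.

Since the $w_e$ are bounded, Condition 2 gives $p^{-1}\sum_{\mathcal E_0}|w_e^\top v|\ge c\|v\|$ for all $v$. Summing over $e$ yields
$$
ET_\delta(\rho^*,t)\le C_1\delta,\qquad ET_\delta(t,\rho^*)\ge c_1\|t-\rho\|_\infty-C_1\delta, \tag{S4}
$$
where $c_1$ and $C_1$ do not depend on $M$. Fix $M\ge(2C_1+2)/c_1$, also larger than one and than the uniform bound on $\|\rho\|_\infty$. From now on, constants may depend on $M$.

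In both statistics in (S4), the coefficient of $N_e$ in $h_{e,\delta}$ is at most $C/(|r_e|+\delta)$ in absolute value, and those of $D_e$ and $S_e$ are bounded. Since $V_e/(|r_e|+\delta)\le2+1/(n\delta)$, Proposition 1 bounds both variances by $Cp_*^{-1}\{1+(n\delta)^{-2}\}$.

Let $\mathcal A_\ell$ be the event that, for every $t\in\mathcal D_\ell$, both statistics are within $\delta$ of their means. As $\mathcal D_\ell$ has bounded size, Chebyshev's inequality gives
$$
P(\mathcal A_\ell^c)\le C\Big(\frac1{p_*\delta^2}+\frac1{p_*n^2\delta^4}\Big)\le C\tau^2/\delta^2.
$$

Suppose $\|\rho^{[\ell-1]}-\rho\|_\infty\le M\delta_{\ell-1}$, which is true for $\ell=1$. Then $\rho^*\in\mathcal C_\ell\subset\mathcal D_\ell$. On $\mathcal A_\ell$, the definition of $\rho^{[\ell]}$ gives
$$
c_1\|\rho^{[\ell]}-\rho\|_\infty-(C_1+1)\delta\le T_\delta(\rho^{[\ell]},\rho^*)\le\max_{t\in\mathcal C_\ell}T_\delta(\rho^*,t)\le(C_1+1)\delta.
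$$
Thus $\|\rho^{[\ell]}-\rho\|_\infty\le M\delta_\ell$, and the induction continues.

All later steps together move the iterate by at most $3M\delta_\ell$. Summing the failure probabilities over the first $\ell$ levels gives
$$
P(\|\hat\rho-\rho\|_\infty>4M\delta_\ell)\le C\tau^2/\delta_\ell^2\qquad\text{whenever }\delta_\ell\ge\tau.
$$
Also $\|\hat\rho-\rho\|_\infty\le4M$ always. Summing over levels gives $E\|\hat\rho-\rho\|\le C\tau$, which is the claim for both versions. ∎

### S3. Proof of Theorem 2

The functions $\Psi$ and $\hat\Gamma$ are polynomials in $t$. By Proposition 1, their coefficients have bounded means and variances $O(p_*^{-1})$. The same proposition gives
$$
E\Psi(\rho)=o(p^{-1/2}),\qquad \partial\Psi(\rho)/\partial t^\top=-\Gamma+O_P(p_*^{-1/2}),\qquad\hat\Gamma(\rho)=\Gamma+O_P(p_*^{-1/2}).
$$
So for any random $t=\rho+o_P(1)$, the updated value $t^+$ satisfies
$$
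t^+-\rho=\Gamma^{-1}\Psi(\rho)+O_P(p_*^{-1}+\|t-\rho\|^2).
$$
Theorem 1 gives $\hat\rho-\rho=O_P(p_*^{-1/4})$. The first update therefore has error $O_P(p_*^{-1/2})$, and the second gives
$$
\tilde\rho-\rho=\Gamma^{-1}\Psi(\rho)+O_P(p_*^{-1}). \tag{S5}
$$
This proves the stated rate.

Next, the normal equations and (S2) give $\|F_I(z_i)\|\le CJn^{-1}\sum_i|z_i|$. Let $Z_{jt}=\sum_{i\in I_t\cup I_t'}|Y_{ij}|$. Since $J^2\le Cn$, we obtain $\|\hat C^{(t)}_{jl}\|\le CJZ_{jt}Z_{lt}$. Condition 5(b) and independence over $t$ then give $E(N_e^4+D_e^4)\le CJ^{12}$.

By Condition 5(a), the relation $\sim$ defines a dependency graph of bounded degree for the pairs $(N_e,D_e)$. We use Theorem 2.7 of Chen and Shao (2004). It states that if $m$ centered variables on such a graph have third absolute moments at most $\mu_3$ and their sum has variance one, then the sum is within Kolmogorov distance $Cm\mu_3$ of $N(0,1)$.

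Apply this to any unit linear combination of $\sqrt p\,\Omega^{-1/2}\{\Psi(\rho)-E\Psi(\rho)\}$. The distance is $O(J^9p^{-1/2})$, which tends to zero because $J$ is a power of $\log p$ up to constants.

Finally, $p^{-1}\sum_{e\sim e'}\psi_e(\rho)\psi_{e'}(\rho)^\top$ has mean $\Omega+o(p^{-1})$, and its entries have variance $O(J^{12}/p)$. Replacing $\rho$ by $\tilde\rho$ changes it by $O_P(J^6p_*^{-1/2})$. Hence $\hat\Omega-\Omega$ and $\hat\Gamma(\tilde\rho)-\Gamma$ are both $O_P(J^7p^{-1/2})$. Since $\|\Omega\|\le CJ$, the result follows from (S5) and Condition 5(c). ∎

### S4. Proof of Theorem 3

We use Le Cam's lemma for mixtures (Tsybakov, 2009, Chapter 2). If mixtures of distributions with parameters $\rho$ and $\rho'$ have total variation distance at most $1/2$, the minimax risk is at least $|\rho-\rho'|/4$.

In every construction, the trait levels are independent under both the model and the prior. It therefore suffices to bound the squared Hellinger or $\chi^2$ distance for one level by a small multiple of $1/p$. Independence of the levels also gives Condition 3. The other conditions follow from the bounds on the means given below.

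*The term $p^{-1/2}$.* Put $q=1/(20bn)$ and $\rho_0=1/(20b)$. Take means $\mu_j\in[q/2,3q/2]$ and $\rho\in[\rho_0,2\rho_0]$, and let $\sigma_j^2=\mu_j(1-\mu_j)$. Define the law of the set of responses present in one level of one cluster by
$$
P(\{j,l\})=\mu_j\mu_l+\rho\sigma_j\sigma_l,\qquad P(\{j\})=\mu_j-\sum_{l\ne j}P(\{j,l\}), \tag{S6}
$$
with the remaining mass on the empty set. This law has the required means and correlations. Each probability in (S6) is of order $1/n$, and the empty set has probability at least $1/2$.

With all $\mu_j=q$, changing $\rho_0$ to $\rho_0+\delta$ gives $\chi^2$ distance at most $C\delta^2/n$ per cluster. Taking $\delta=cp^{-1/2}$ proves this term.

*The second term in (i).* We may assume $p\ge n^2$, since otherwise the first term dominates. Let $k$ be the smaller of $n$ and the least integer $k'$ with $k'!\ge p^2$. Then $k\le C\min(n,\log p/\log\log p)$.

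For $z\in[1/2,1]$, put $q_z=z^2/(n+z^2)$. A standardized Bernoulli$(q_z)$ variable $\varepsilon$ equals $\sqrt n/z$ at a success and $-z/\sqrt n$ at a failure. Give response $j$ its own value $z_j$. In cluster $i$, multiply the independent Bernoulli law by
$$
1+\rho\zeta_i,\qquad\zeta_i=\sum_{j<l}\varepsilon_{ij}\varepsilon_{il}.
$$
This preserves the margins and makes every correlation within the level equal to $\rho$. Take $\rho=c_0k^{-1}n^{-1/2}p^{-1/4}$ with $c_0$ small. Then $\rho nk\le c_0$, so the factors are positive, even with $2\rho$ in place of $\rho$.

Let $f_z(y)$ be the probability of a sequence $y\in\{0,1\}^n$ for one response. If $y$ has $t$ successes, then up to factors free of $z$,
$$
f_z(y)\propto(1-q_z)^nz^{2t},\qquad f_z(y)\varepsilon_i\propto(1-q_z)^nz^{2t\pm1}. \tag{S7}
$$
We will rescale the odd moments of the prior while leaving its even moments unchanged.

Let $\pi$ be uniform on $[1/2,1]$ and put $d\nu=(1-q_z)^nd\pi$, noting that $e^{-1}\le(1-q_z)^n\le1$. For polynomials $P$ of degree at most $2k+1$, the Legendre expansion on $[1/2,1]$ gives $\sup_{[-1,1]}|P|\le C_2^k\|P\|_{L^1(\nu)}$, with $C_2\ge1$. By the Hahn–Banach theorem, there is a function $H$ with $|H|\le C_2^k$ such that, for all these $P$,
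$$
\int PH\,d\nu=\int\tfrac12\{P(z)-P(-z)\}\,d\nu(z).
$$
Set $\gamma=C_2^{-k}/4$, $d\pi'=(1-\gamma H)d\pi$ and $\rho'=\rho/(1-\gamma)^2\le2\rho$. For $t\le k$, replacing $\pi$ by $\pi'$ preserves the integral of the first function in (S7) and multiplies that of the second by $1-\gamma$.

Let $Q$, $Q'$ and $Q_0$ be the mixtures for one level under $(\pi,\rho)$, $(\pi',\rho')$ and $(\pi,0)$, using product measures for the $z_j$. Expand
$$
\prod_i(1+\rho\zeta_i)=1+\rho\sum_i\zeta_i+B,
$$
and similarly for $\rho'$. Let $\mathcal G$ be the event that every response in the level has at most $k$ successes. On $\mathcal G$, the constant terms contribute equally to $Q$ and $Q'$. So do the linear terms, because each contains two odd factors and $\rho'(1-\gamma)^2=\rho$.

Under the independent Bernoulli law, the $\zeta_i$ are independent and centered, with variance $v\le b^2$. Thus
$$
E(B^2)=(1+\rho^2v)^n-1-n\rho^2v\le Cn^2\rho^4.
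$$
The Cauchy–Schwarz inequality and $d\pi'/d\pi\le5/4$ now give $\sum_{\mathcal G}(Q-Q')^2/Q_0\le Cn^2\rho^4$. On $\mathcal G$ we have $\sum_i\varepsilon_{ij}^2\le5nk$. Hence $\rho\sum_i|\zeta_i|\le1/2$ for small $c_0$, and $Q\ge Q_0/2$ on $\mathcal G$.

A response has more than $k$ successes with probability zero if $k=n$, and with probability at most $1/k!\le p^{-2}$ otherwise. So $Q(\mathcal G^c)+Q'(\mathcal G^c)\le Cp^{-2}$. Summing the matched integrals of $f_z(y)$ over $y$ also shows that $\pi'$ has total mass $1+O(p^{-2})$.

After normalizing $\pi'$, the squared Hellinger distance between $Q$ and $Q'$ is therefore at most
$$
C(n^2\rho^4+p^{-2})\le C(c_0^4p^{-1}+p^{-2}).
$$
Since $\rho'-\rho\ge2\gamma\rho\ge ce^{-Ck}n^{-1/2}p^{-1/4}$, part (i) follows.

*Part (ii).* Let $L_1=\lfloor\log p/(8d)\rfloor$ and $a^2=c_0(L_1^d/p)^{1/2}$. In (S6), take $\mu_j(x)=q\{1+f_j(x)\}$, where
$$
f_j(x)=aL_1^{-d/2}\sum_{k\in\{1,\dots,L_1\}^d}\cos(k^\top x+\xi_{jk})
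$$
and the phases $\xi_{jk}$ are independent and uniform on $[0,2\pi]$. On the complex neighborhood in Condition 1, $|f_j|\le aL_1^{d/2}e^{dL_1}\le1/2$ for large $p$. Thus Conditions 1 and 2 hold.

The law of $f_j(x)$ does not depend on $x$. It has mean zero, variance $a^2/2$ and fourth moment $O(a^4)$. Put $\bar\sigma=E\sigma_j(x)$ and $\rho_1=\rho_0q(1-q)/\bar\sigma^2$. As a function of $f_j\in[-1/2,1/2]$, the quantity $\sigma_j/\sqrt q$ has second derivative between $-C$ and $-c$. Hence $ca^2\le\rho_1-\rho_0\le Ca^2$.

We compare the mixture at $\rho_1$ with the law that has $f_j=0$ and $\rho=\rho_0$. Let $P_0$ be the latter law for one cluster, and let $P_i$ be the random law of cluster $i$ under the mixture. Define the vector $\Delta_i=(P_i-P_0)/\sqrt{P_0}$, indexed by outcomes. The choice of $\rho_1$ gives $E\Delta_i=0$. With $u_i=(f_j(x_i))_j$, Taylor expansion of (S6) gives
$$
\sqrt n\,\Delta_i=Au_i+O(\|u_i\|^2+a^2)
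$$
for a bounded matrix $A$ that does not depend on $i$.

Let primes denote an independent copy of the phases, and put $X=\sum_i\Delta_i^\top\Delta_i'$. Then $EX=0$ and $|X|\le C$, so
$$
\chi^2=E\prod_i(1+\Delta_i^\top\Delta_i')-1\le Ee^X-1\le CEX^2\le\frac C{n^2}\sum_{i,i'}\{Ef_1(x_i)f_1(x_{i'})\}^2+Ca^6.
$$
Summing geometric series gives
$$
|Ef_1(x)f_1(x')|\le Ca^2\prod_{t=1}^d(1+L_1|x_t-x_t'|)^{-1}.
$$
By Condition 4, each cube of side $1/L_1$ contains at most $CnL_1^{-d}$ design points. Therefore
$$
\chi^2\le C(a^4L_1^{-d}+a^6)\le Cc_0^2/p
$$
for large $p$. The separation $\rho_1-\rho_0$ is of order $(\log^dp/p)^{1/2}$, which proves (ii). ∎

### S5. Proof of Proposition 2

(i) Label the four clusters $1,\dots,4$. Replace the fits by the constants
$$
\hat C^{(1)}_{jl}=\tfrac n2(Y_{1j}-Y_{2j})(Y_{1l}-Y_{2l}),\qquad\hat C^{(2)}_{jl}=\tfrac n2(Y_{3j}-Y_{4j})(Y_{3l}-Y_{4l}).
$$
These are independent and exactly unbiased for $r_{jl}s_js_l$ at the common covariate value. Since $n$ is fixed, the variance bound of Lemma 1 holds. It follows from Condition 3 for products within a cluster, and from (S1) and conditioning for products across clusters.

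The proofs of Proposition 1 and Theorem 1 then apply to (2.2) with $J=1$, giving risk $O(p^{-1/4})$. Theorem 3(i) gives the matching lower bound.

(ii) For one pair with coefficients $(\beta_1,\beta_2)$, multiply the independent logistic law in cluster $i$ by $1+\rho\varepsilon_{i1}\varepsilon_{i2}$, where the $\varepsilon_{ij}$ are the standardized responses. For small $|\rho|$, this is a distribution with correlation $\rho$.

At $\rho=0$, the probabilities of the $4^n$ outcomes are distinct exponential functions of $(\beta_1,\beta_2)$, divided by a common normalizer. They are therefore linearly independent on any open set. So we can choose $4^n$ coefficient values whose probability vectors are the columns of an invertible matrix $\Pi_0$. Let $\Pi_\rho$ be the corresponding matrix at $\rho$, and let $\pi_0$ be the uniform weight vector.

For small $|\rho|$, the vector $\pi_\rho=\Pi_\rho^{-1}\Pi_0\pi_0$ has positive entries by continuity. Its entries sum to one because the columns of both matrices do. Draw the coefficients of the pairs independently from $\pi_\rho$. The distribution of the data is then the same for every $\rho$ in a fixed interval around zero, for all $p$. Uniform consistency is therefore impossible. ∎

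## References

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Breslow, N. (1981). Odds ratio estimators when the data are sparse. *Biometrika* 68, 73–84.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

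Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32, 1985–2028.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 659–681.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Natl. Cancer Inst.* 22, 719–748.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

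Olkin, I. and Pratt, J. W. (1958). Unbiased estimation of certain correlation coefficients. *Ann. Math. Statist.* 29, 201–211.

Ovaskainen, O. et al. (2025). Common to rare transfer learning (CORAL) enables inference and prediction for a quarter million rare Malagasy arthropods. *Nature Methods* 22.

Park, Y. and Jung, H. (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

Stolf, F. and Dunson, D. B. (2024). Infinite joint species distribution models. arXiv:2402.13384.

Tho, Z. Y., Hui, F. K. C. and Zou, T. (2024). Joint mean and correlation regression models for multivariate data. arXiv:2402.12803.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wooldridge, J. M. (1999). Distribution-free estimation of some nonlinear panel data models. *J. Econometrics* 90, 77–97.

Zou, T., Lan, W., Wang, H. and Tsai, C.-L. (2017). Covariance regression analysis. *J. Amer. Statist. Assoc.* 112, 266–281.
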